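\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Convex Cones That Carry a Linear-Quadratic Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Linear-quadratic control is a linear theory on the positive semidefinite cone, made exact by a decomposition of matrix trajectories into trajectories of rank one. We determine the other cones on which this can happen. Call a finite-dimensional linear system on a cone decomposable if each trajectory is a sum of trajectories whose states stay on extreme rays, where these states may be prescribed at any one instant. We prove that a proper cone is the state cone of a controllable decomposable system if and only if it is symmetric. For a controllable system whose state cone has no half-line summand, decomposability is equivalent to linearity of both the cost-to-go and the cost-to-come, and to the Bellman equation being the Riccati equation of a Euclidean Jordan algebra. This equation is a restriction of an ordinary matrix Riccati equation unless the 27-dimensional octonionic cone occurs as a summand. No smoothness or symmetry is assumed: the Jordan product is obtained as a controllability Gramian. An example shows that the classification fails if the states cannot be prescribed.
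\end{abstract}

\section{Introduction}
The optimal cost of a linear system with quadratic running cost is quadratic in the state, whether it is accumulated after the present instant or before it. Riccati equations govern both functions, and the Kalman-Yakubovich-Popov (KYP) Lemma ties them to a linear matrix inequality \cite{willems,rantzer}. When the state vector $\xi$ is replaced by the matrix $\xi\xi^T$, all these costs become linear, and the dynamics become a linear system on the positive semidefinite cone \cite{bamieh,briat}.

Positive systems have linear costs and linear certificates from the outset \cite{tutorial}. This resemblance has prompted a search for a theory on general cones. Pates and Rantzer \cite{pates} solve a discrete-time Bellman equation on a proper cone under the assumption that a certain static minimization has a linear value, and \cite{ahdab} treats risk-sensitive problems in a related setting. Such results give conditions to be checked for a given system, together with examples. They leave open how far the list of examples can extend beyond the familiar ones.

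Vladu, Megretski and Rantzer \cite{vmr} separate the KYP Lemma into two parts. The first is a duality statement for controllable systems $\frac{d}{dt}Ez=Lz$ with $z$ in a convex cone, and it needs no special geometry. The second is particular to matrices: a positive semidefinite trajectory is a sum of rank one trajectories \cite[Theorem 4]{vmr}. It is this decomposition that turns a linear statement into a quadratic one. The authors close by proposing a cone analog of linear-quadratic theory as a goal.

The purpose of this paper is to find all cones that support such an analog, in either of two senses. One may ask for the decomposition, with the components prescribed at an arbitrary instant. Or one may ask that optimal costs be linear in both directions of time. For controllable systems with a proper state cone, each requirement can be met exactly on the symmetric cones (Theorem \ref{thm:cones}). If the state cone has no half-line summand, then the two requirements are equivalent, and they force the Bellman equation to be a Jordan algebraic Riccati equation (Theorem \ref{thm:systems}). In that case the Riccati equation is a matrix Riccati equation on an invariant subspace, unless the cone of positive $3\times3$ octonionic matrices is a summand (Corollary \ref{cor:albert}). The freedom to prescribe the components cannot be dropped (Proposition \ref{prop:example}).

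The closest earlier rigidity result is due to Stokes \cite{stokes}. He showed that on symmetric matrices of order at least two, only Riccati equations preserve the order of solutions in both directions of time. There the cone is given, whereas here it is the unknown. Our Theorem \ref{thm:jordan} is a counterpart for concave vector fields on an arbitrary proper cone without half-line summands. Its proof uses the classical idea of prolonging a linear Lie algebra \cite{kn} and the link between quadratic vector fields and Jordan algebras \cite{koecher}, but no classification theorem from these sources. Symmetric cones have been characterized by homogeneity and self-duality \cite{fk} and by the existence of an order antimorphism \cite{walsh}. Riccati equations on them are known, for instance from affine processes \cite{cuchiero}. What is proved here is that properties of the trajectories of a control system force this structure.

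Section \ref{sec:prel} fixes notation and recalls background. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
Vector spaces are real, normed and finite-dimensional, and $\ip{\cdot}{\cdot}$ pairs a space with its dual. We write $\mathcal S^d$ for the symmetric $d\times d$ matrices and $\mathcal S^d_+$ for the positive semidefinite ones. A cone is \emph{proper} if it is closed, convex and pointed and has nonempty interior. A nonzero vector is \emph{extreme} or \emph{exposed} if the ray through it is. A closed convex pointed cone is generated by its extreme vectors, and these are limits of exposed vectors \cite[Section 18]{rockafellar}.

Let $\Lambda\subseteq V$ be proper, with dual cone $\Lambda^*$. An extreme vector $\nu\in\Lambda$ \emph{splits off} if some $w\in V^*$ satisfies $\ip\nu w=1$ and vanishes on all other extreme rays. Then $\Lambda=\R_+\nu\oplus(\Lambda\cap w^\perp)$, and we say that $\Lambda$ has a \emph{half-line summand}. This happens for $\Lambda$ if and only if it happens for $\Lambda^*$. A nonzero $\nu\in\Lambda$ is a \emph{facet normal} if $\Lambda^*\cap\nu^\perp$ spans $\nu^\perp$. We denote by $\g(\Lambda)$ the Lie algebra of all linear $F$ with $e^{tF}\Lambda=\Lambda$ for all $t\in\R$. By \cite{sv}, applied to $\pm F$,
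\begin{equation}\label{eq:g}
F\in\g(\Lambda)\iff \ip{F\nu}{y}=0\ \text{ whenever }\nu\in\Lambda,\ y\in\Lambda^*,\ \ip\nu y=0 .
\end{equation}

A \emph{Jordan product} is a commutative bilinear product with $p^2\circ(p\circ w)=p\circ(p^2\circ w)$. It is \emph{Euclidean} if a sum of squares vanishes only when each of the squared elements does. We use the following facts \cite{jnw,fk}. A Euclidean Jordan algebra $X$ has a unit $e$ and an inner product for which multiplications are self-adjoint; we use it to identify $X^*$ with $X$. The squares form a \emph{symmetric} cone $C$, that is, a self-dual proper cone whose automorphisms act transitively on its interior. Every symmetric cone arises in this way and determines its algebra up to isomorphism. The union of the extreme rays of $C$ is closed, and $e$ is a sum of $\operatorname{rank}X$ extreme vectors. The multiplications generate the Lie algebra $\g(C)$. The operator
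\[
P(p)b=2p\circ(p\circ b)-p^2\circ b ,
\]
which equals $pbp$ on $\mathcal S^d$, is self-adjoint and maps $C$ into $C$. Moreover,
\begin{equation}\label{eq:orth}
P(\nu)y=0\quad\text{if }\nu,y\in C\text{ and }\ip\nu y=0,
\end{equation}
since $P(\nu)y\in C$ and $\ip{P(\nu)y}{e}=\ip{y}{\nu^2}\le c\ip y\nu$ for some $c$. Finally, $X$ is a direct sum of copies of $\R$, algebras with Lorentz cones, algebras of real, complex or quaternionic Hermitian matrices, and copies of the \emph{Albert algebra} of $3\times3$ Hermitian octonionic matrices. All but the last embed in some $\mathcal S^d$. The Albert algebra embeds in no associative algebra equipped with the product $\frac12(uv+vu)$ \cite{albert}.

Following \cite{vmr}, a \emph{system} consists of a closed convex pointed cone $K\subseteq Z$ and linear maps $E,L:Z\to X$. We assume throughout that its \emph{state cone} $C=E(K)$ is proper. A \emph{trajectory} is an integrable function $z:[t_0,t_1]\to K$ for which there is an absolutely continuous \emph{state} $x:[t_0,t_1]\to C$ with
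\[
x=Ez,\qquad \dot x=Lz\qquad\text{almost everywhere.}
\]
The system is \emph{controllable} if any two points of $C$ are joined by a trajectory. This is implied by controllability on $K$ in the sense of \cite[Definition 2]{vmr}, where $z$ must be continuous. Our examples are controllable in that stronger sense as well.

The following observations will be used repeatedly.
\begin{lemma}\label{lem:g}
Let $\Lambda$ be proper and $F\in\g(\Lambda)$.
\begin{enumerate}
\item[(a)] If $F^2=0$, then $F=0$.
\item[(b)] If $\nu$ is extreme and does not split off, and the range of $F$ lies in $\R\nu$, then $F=0$.
\item[(c)] If $\nu$ is a facet normal, then $F\nu\in\R\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $p+tFp=e^{tF}p\in\Lambda$ for all $p\in\Lambda$ and $t\in\R$, so $Fp=0$ by pointedness. In (b), suppose $F=\ip{\cdot}{w}\nu\ne0$. By (a) we may scale $F$ so that $\ip\nu w=1$. Then $e^{tF}=I-F+e^tF$, and letting $t\to\pm\infty$ shows that $F$ and $I-F$ both preserve $\Lambda$. Hence $F$ vanishes on all other extreme rays, and $\nu$ splits off. Part (c) follows from \eqref{eq:g}.
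\end{proof}

\section{Results}\label{sec:results}
We begin with the two properties that a cone analog of linear-quadratic theory may be asked to have. A state is \emph{pure} if it is extreme in $C$ or zero. A trajectory is \emph{pure} if its state is pure at all times.

\begin{definition}\label{def:dec}
A system is \emph{decomposable} if the following holds for every trajectory $z$ on $[t_0,t_1]$, every $\tau\in[t_0,t_1]$ and every representation $x(\tau)=y_1+\dots+y_k$ by pure states. There are finitely many pure trajectories $z_1,\dots,z_l$, $l\ge k$, such that $z=\sum_i z_i$ and $x_i(\tau)=y_i$ for $i\le k$.
\end{definition}

\begin{definition}\label{def:lin}
For $T>0$, $m\in\Int K^*$ and $p\in C^*$, the \emph{cost-to-go} and the \emph{cost-to-come} are
\begin{align*}
J_T^+(y)&=\inf\Big\{\int_0^T\ip m{z(t)}\,dt+\ip p{x(T)}\ :\ x(0)=y\Big\},\\
J_T^-(y)&=\inf\Big\{\int_{-T}^0\ip m{z(t)}\,dt+\ip p{x(-T)}\ :\ x(0)=y\Big\},
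\end{align*}
where the infima are over trajectories. The system has \emph{linear costs} if, for all $T$, $m$ and $p$, both functions are restrictions to $C$ of linear functionals.
\end{definition}

Our first result identifies the cones.
\begin{theorem}\label{thm:cones}
For a proper cone $C$, the following are equivalent:
\begin{enumerate}
\item[(i)] $C$ is the state cone of a controllable decomposable system.
\item[(ii)] $C$ is the state cone of a controllable system with linear costs.
\item[(iii)] $C$ is symmetric.
\end{enumerate}
\end{theorem}

The second identifies the systems.
\begin{theorem}\label{thm:systems}
For a controllable system whose state cone $C$ has no half-line summand, the following are equivalent:
\begin{enumerate}
\item[(i)] The system is decomposable.
\item[(ii)] The system has linear costs.
\item[(iii)] $C$ is the cone of squares of a Euclidean Jordan product on $X$, and for each $m\in\Int K^*$ there are $q\in X$, $F\in\g(C)$ and $b\in C$ such that
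\begin{equation}\label{eq:riccati}
\min_{z\in K,\ Ez=x}\big(\ip mz+\ip p{Lz}\big)=\ip{q+Fp-P(p)b}{x}
\end{equation}
for all $p\in X$ and $x\in C$.
\end{enumerate}
The implication (iii) $\Rightarrow$ (i) holds for every system, controllable or not and with or without half-line summands, and one can take $l=k+\operatorname{rank}X$.
\end{theorem}
\begin{proof}
Both theorems are proved in Section \ref{sec:proofs}.
\end{proof}

The left side of \eqref{eq:riccati} is the Hamiltonian of the control problem. On linear value functions $\ip{p(t)}{x}$, the Bellman equation thus reads $-\dot p=q+Fp-P(p)b$. The source of the Jordan identity is the following statement about vector fields, in which controllability plays no part.

\begin{theorem}\label{thm:jordan}
Let $\Lambda\subseteq V$ be a proper cone with no half-line summand. Let $H:V\to V$ be such that, for each $y\in\Lambda^*$, the function $\ip{H(\cdot)}{y}$ is concave and
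\begin{equation}\label{eq:two}
\ip{H(p+s\nu)}{y}=\ip{H(p)}{y}\quad\text{for all }p\in V,\ s\in\R\text{ and }\nu\in\Lambda\cap y^\perp .
\end{equation}
Then $H(p)=H(0)+Fp-B(p,p)$, where $F\in\g(\Lambda)$ and $B$ is a Jordan product on $V$ whose squares lie in $\Lambda$ and whose multiplications lie in $\g(\Lambda)$.
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}

Some comments on these results are in order.
\begin{remark}
In the system of \cite[Theorem 4]{vmr}, $K$ consists of the positive semidefinite second moments of state and input, and a Schur complement gives \eqref{eq:riccati}. That system is therefore decomposable, for all integrable trajectories. Definition \ref{def:dec} asks for less than that theorem in one respect: only the states of the components need have rank one. It asks for more in another, since these states are prescribed at time $\tau$. The prescription says that $x$ is an exact state for an ensemble: whichever pure states it is made of, they can reproduce every past and future of $x$.
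\end{remark}
\begin{remark}
The product $B$ in Theorem \ref{thm:jordan} may be degenerate. For matrices it is $B(p,p)=pbp$, where $b$ has rank at most the number of inputs. The Euclidean product is obtained by averaging $B$ along the drift:
\begin{equation}\label{eq:gram}
p\circ p=\int_0^1e^{tF}B(e^{-tF}p,e^{-tF}p)\,dt .
\end{equation}
For matrices this is $pWp$, with $W$ a controllability Gramian.
\end{remark}
\begin{remark}
Half-line summands are allowed in Theorem \ref{thm:cones} but must be excluded in Theorem \ref{thm:systems}. Indeed, every system with $C=\R_+$ is decomposable. Yet for the controllable system $\dot x=u_1-u_2$ with $x,u_1,u_2\ge0$, the left side of \eqref{eq:riccati} is unbounded below when $|p|$ is large.
\end{remark}

\subsection{Applications}
We first realize condition (iii) on every symmetric cone. The cone $K$ below is described by a linear matrix inequality together with the constraint $x\in C$.
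\begin{proposition}\label{prop:model}
Let $X$ be a Euclidean Jordan algebra with cone of squares $C$, and let $F\in\g(C)$ and $b\in C$. Put $E(x,w,r)=x$, $L(x,w,r)=F^*x+2w$ and
\[
K=\{(x,w,r)\in C\times X\times\R:\ r+2\ip pw+\ip{P(p)b}{x}\ge0\text{ for all }p\in X\}.
\]
This system satisfies condition (iii) of Theorem \ref{thm:systems} and is thus decomposable. If $b=e$, it is controllable.
\end{proposition}

As in \cite{vmr}, a decomposition gives a KYP Lemma in which only pure trajectories need be tested.
\begin{corollary}\label{cor:kyp}
For a controllable decomposable system and $m\in Z^*$, the following are equivalent:
\begin{enumerate}
\item[(i)] $m-L^*p\in K^*$ for some $p\in X^*$.
\item[(ii)] $\int\ip m{z(t)}\,dt\ge0$ for every pure trajectory whose state starts and ends at $0$.
\end{enumerate}
\end{corollary}

\begin{remark}
On the Lorentz cone, the nonzero pure states are $x=(|\xi|,\xi)$, and $\ip{p^2}{x}=|\xi|\,\big|\bar p+p_0\xi/|\xi|\big|^2$ for $p=(p_0,\bar p)$. With $b=e$, the pure trajectories in Proposition \ref{prop:model} are therefore given by
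\[
\dot\xi=(\alpha I+\Gamma)\xi+|\xi|a+2|\xi|^{1/2}u,\qquad r\ge|u|^2,
\]
where the scalar $\alpha$, the skew-symmetric matrix $\Gamma$ and the vector $a$ parametrize $F$. By Corollary \ref{cor:kyp}, a supply rate $|u|^2+q_0|\xi|+\bar q^T\xi$ has nonnegative integral along all loops at the origin exactly when this nonlinear system has a storage function $p_0|\xi|+\bar p^T\xi$, with no sign constraint imposed.
\end{remark}

The next result says how much of the resulting theory lies outside matrix linear-quadratic control.
\begin{corollary}\label{cor:albert}
Let a controllable decomposable system have a state cone with no half-line summand. Fix $m\in\Int K^*$, and let $q,F,b$ be as in \eqref{eq:riccati}. The following are equivalent:
\begin{enumerate}
\item[(i)] The Albert algebra is not a summand of $X$.
\item[(ii)] For some $d$ there are an injective linear map $\iota:X\to\mathcal S^d$ and matrices $A\in\R^{d\times d}$, $Q\in\mathcal S^d$, $R\in\mathcal S^d_+$ such that, for all $p$,
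\[
\iota\big(q+Fp-P(p)b\big)=Q+A^T\iota(p)+\iota(p)A-\iota(p)R\,\iota(p).
\]
\end{enumerate}
\end{corollary}

Finally, the prescription in Definition \ref{def:dec} cannot be omitted from Theorem \ref{thm:cones}, even if the components must lie on extreme rays of $K$ itself.
\begin{proposition}\label{prop:example}
The cone $C=\{(\xi,s)\in\R_+^2\times\R: s\ge|\xi|\}$ is not symmetric. It is nevertheless the state cone of a controllable system in which every trajectory is a sum of three pure trajectories with values on extreme rays of $K$.
\end{proposition}
\begin{proof}
The four results of this subsection are proved at the end of Section \ref{sec:proofs}.
\end{proof}

\section{Proofs}\label{sec:proofs}
We start with the algebra. Let $\Lambda\subseteq V$ be proper with no half-line summand, and write $\g=\g(\Lambda)$. Among the symmetric bilinear maps $B:V\times V\to V$ with $B(p,\cdot)\in\g$ for all $p$, consider
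\begin{align*}
\mathcal M&=\{B: B(\nu,\nu)\in\R\nu\text{ for all extreme }\nu\in\Lambda\},\\
\mathcal M_+&=\{B: B(p,p)\in\Lambda\text{ for all }p\in V\}.
\end{align*}
The first set is a vector space and the second a closed convex cone. If $B\in\mathcal M_+$ and $y\in\Lambda^*$ exposes the ray through $\nu$, then $\ip{B(\nu,\nu)}{y}=0$ by \eqref{eq:g}, so $B(\nu,\nu)\in\R_+\nu$. By density this holds for all extreme $\nu$, and hence $\mathcal M_+\subseteq\mathcal M$. Both sets are invariant under $B\mapsto e^{tF}B(e^{-tF}\cdot,e^{-tF}\cdot)$ for $F\in\g$. Differentiating in $t$, we find that
\[
F\cdot B:=FB(\cdot,\cdot)-B(F\cdot,\cdot)-B(\cdot,F\cdot)\in\mathcal M\qquad(F\in\g,\ B\in\mathcal M).
\]

\begin{lemma}\label{lem:alg}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] If $\Theta:V^3\to V$ is symmetric and trilinear, and $\Theta(w,\cdot,\cdot)\in\mathcal M$ for all $w$, then $\Theta=0$.
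\item[(b)] $B(p,B'(p,p))=B'(p,B(p,p))$ for all $B,B'\in\mathcal M$ and $p\in V$.
\item[(c)] Every $B\in\mathcal M$ is a Jordan product.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For extreme $\nu$, the operator $\Theta(\nu,\nu,\cdot)$ lies in $\g$ and has range in $\R\nu$. It vanishes by Lemma \ref{lem:g}(b). Fix $w$ and put $B=\Theta(w,\cdot,\cdot)$, so that $B(\nu,\nu)=0$ for all extreme $\nu$. For $F\in\g$ the vector $e^{tF}\nu$ is also extreme, and differentiation gives $B(\nu,F\nu)=0$. With $F=B(p,\cdot)$ this reads $B(\nu,B(\nu,p))=0$. Thus $B(\nu,\cdot)$ has square zero, and it vanishes by Lemma \ref{lem:g}(a). Since the extreme vectors span $V$, we get $B=0$.

(b) The difference of the two sides is a homogeneous cubic map of $p$. Its derivative in a direction $w$ is $(F\cdot B'-F'\cdot B)(p,p)$, where $F=B(w,\cdot)$ and $F'=B'(w,\cdot)$. Hence (a) applies to its polarization.

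(c) Write $B(p,w)=pw$ and $p^3=pp^2$. Apply (b) with $B'=B(w,\cdot)\cdot B$, that is, $B'(u,v)=w(uv)-(wu)v-u(wv)$. This gives
\begin{equation}\label{eq:j}
2p(p^2w)+p^2(pw)=p^3w+2p(p(pw)).
\end{equation}
For $w=p$ we obtain $p^2p^2=pp^3$. The derivative of this identity in the direction $w$ is
\[
4p^2(pw)=p^3w+p(p^2w)+2p(p(pw)).
\]
Substituting \eqref{eq:j} yields $p^2(pw)=p(p^2w)$.
\end{proof}

\begin{proof} \textbf{Theorem \ref{thm:jordan}}

By concavity, $H$ is continuous. Its mollifications $H_\varepsilon$ are smooth and satisfy the same hypotheses. By \eqref{eq:g} and \eqref{eq:two}, $DH_\varepsilon(p)\in\g$ for all $p$. Differentiating and using concavity, we get $-D^2H_\varepsilon(p)\in\mathcal M_+\subseteq\mathcal M$. One more differentiation shows that $D^3H_\varepsilon(p)$ satisfies the hypothesis of Lemma \ref{lem:alg}(a), so it vanishes. Thus $H_\varepsilon(p)=H_\varepsilon(0)+F_\varepsilon p-B_\varepsilon(p,p)$ with $F_\varepsilon\in\g$ and $B_\varepsilon\in\mathcal M_+$. This form persists as $\varepsilon\to0$, and Lemma \ref{lem:alg}(c) completes the proof.
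\end{proof}

We turn to systems. Put
\[
N=K\cap\ker E,\qquad \Omega=\{m\in Z^*:\ip mn>0\text{ for all }n\in N\setminus\{0\}\}.
\]
The set $\Omega$ is open and convex, and $\Omega=\Int K^*+E^*X^*$. Indeed, if $m\in\Omega$ and $\ell\in\Int C^*$, then compactness shows that $m+kE^*\ell$ is positive on the unit sphere of $K$ for large $k$. Adding an element of $E^*X^*$ to $m$ does not change the minimizers in
\[
\phi_m(x)=\min\{\ip mz: z\in K,\ Ez=x\}.
\]
So for $m\in\Omega$ the minimum is attained, and $\phi_m$ is convex and lower semicontinuous on $C$. A \emph{feedback} is a linear map $S:X\to Z$ with $ES=I$ and $S(C)\subseteq K$.

\begin{lemma}\label{lem:feedback}
Suppose that $\phi_m=\ip{h(m)}{\cdot}$ on $C$ for all $m\in\Omega$, where $h:\Omega\to X^*$. Then $h$ is locally Lipschitz. If $z\in K$ and $x=Ez\in\Int C$, then $z=Sx$ for some feedback $S$. Every such $S$ satisfies $\|S\|\le c\|z\|$, with $c$ uniform for $x$ in compact subsets of $\Int C$.
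\end{lemma}
\begin{proof}
If $x\pm u\in C$, then $Sx\pm Su\in K$. Since $K$ is closed and pointed, $\|Su\|$ is at most a constant times $\|Sx\|$, and the bound follows.

For $y\in C$ the function $\ip{h(\cdot)}{y}$ is concave. Hence $h$ is locally Lipschitz, and differentiable almost everywhere. Each minimizer for $\phi_m(y)$ is a supergradient of this concave function, so at a point of differentiability it equals $Dh(m)^*y$. Thus $Dh(m)^*$ is a feedback which attains $\phi_m$. The function $\psi(m)=\inf_S\ip m{Sx}$, with the infimum over feedbacks, is finite and concave on $\Omega$. It agrees with $\phi_m(x)$ almost everywhere, and hence everywhere.

The set $\Sigma=\{Sx: S\text{ a feedback}\}$ is convex, and closed by the bound above. Moreover $\Sigma+N\subseteq\Sigma$, since $S+\ip\ell\cdot n$ is a feedback for $\ell\in C^*$ and $n\in N$. If $z\notin\Sigma$, there is $m$ with $\ip mz<\inf_{z'\in\Sigma}\ip m{z'}$, and necessarily $m\ge0$ on $N$. After adding a small element of $\Int K^*$ we may assume $m\in\Omega$. Then $\phi_m(x)<\psi(m)$, a contradiction.
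\end{proof}

\begin{proof} \textbf{Theorems \ref{thm:cones} and \ref{thm:systems}}

\underline{$(i)\Rightarrow(ii)$ in both theorems:} Each state can be steered to $0$ and reached from $0$. Restricting such trajectories, or extending them by zero, shows that $J_T^\pm$ is finite. Let $y=\sum y_i$ with $y_i$ pure. Adding trajectories gives $J_T^\pm(y)\le\sum J_T^\pm(y_i)$. Decomposing at $\tau=0$ gives the reverse inequality, since all costs are nonnegative. Every state is a sum of pure states, so $J_T^\pm$ is additive on $C$. Being positively homogeneous, it is linear.

\underline{$(ii)\Rightarrow(iii)$ in both theorems:} Consider a controllable system with linear costs. Half-line summands are allowed until Step 5. We first derive an infinitesimal form of linearity (Step 1). We then control the velocities $L(N)$, which are available independently of the state (Steps 2 and 3). Finally we construct the Jordan product (Step 4) and obtain \eqref{eq:riccati} (Step 5). Below, $\sigma=\pm1$ denotes the direction of time.

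\textit{Step 1: Short horizons.} Fix $m\in\Int K^*$ and take $p=0$ in Definition \ref{def:lin}. Consider trajectories between the times $0$ and $\sigma T$, with $x(0)=y\in C$ and cost $O(T)$ as $T\to0$. Since $\ip mz\ge c\|z\|$ on $K$, their time averages $\bar z_T$ are bounded, and their states stay within $O(T)$ of $y$. Also $x(\sigma T)=y+\sigma TL\bar z_T\in C$. Every limit point $\bar z$ of the averages therefore satisfies
\begin{equation}\label{eq:avg}
\bar z\in K,\qquad E\bar z=y,\qquad\sigma\ip\nu{L\bar z}\ge0\quad\text{for all }\nu\in C^*\cap y^\perp .
\end{equation}
In particular, $\liminf J_T^\sigma(y)/T\ge\phi_m(y)$.

Let $y\in\Int C$. Then the points $z_0$ in the relative interior of $K$ with $Ez_0=y$ are dense in $K\cap E^{-1}(y)$. A smooth trajectory passes through each of them: take a linear right inverse $E'$ of $E$ with values in $\operatorname{span}K$, and solve $\dot x=Lz$ with $z=z_0+E'(x-y)$ for small $|t|$. Hence $J_T^\sigma(y)/T\to\phi_m(y)$ on $\Int C$. The linear functionals $J_T^\sigma/T$ thus converge to a linear functional $h(m)$. By convexity and lower semicontinuity, $\phi_m=\ip{h(m)}{\cdot}$ on all of $C$.

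Now let $y\in C$ be arbitrary. Trajectories that are optimal to within $T^2$ produce, for each $\sigma$, a minimizer for $\phi_m(y)$ that satisfies \eqref{eq:avg}. These conclusions extend to all $m\in\Omega=\Int K^*+E^*X^*$. Given $\nu\in C^*\cap y^\perp$, some convex combination of the two minimizers has $\ip\nu{Lz}=0$. Therefore $\phi_{m+sL^*\nu}(y)\le\phi_m(y)$ whenever $m+sL^*\nu\in\Omega$. Exchanging the roles of the two cost functionals, we obtain
\begin{equation}\label{eq:inv}
\ip{h(m+sL^*\nu)}{y}=\ip{h(m)}{y}\qquad(y\in C,\ \nu\in C^*\cap y^\perp,\ \ m,\,m+sL^*\nu\in\Omega).
\end{equation}

\textit{Step 2: Impulses.} Let $n$ be an exposed vector of $N$, and put $v=Ln$. We claim that, for each $\sigma$, at most one extreme ray $\R_+\nu$ of $C^*$ has $\sigma\ip\nu v<0$, and that such a $\nu$ is a facet normal.

For $m\in\Int K^*$, $p\in C^*$ and $y\in\Int C$, we have, as $T\to0$,
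\[
J_T^\sigma(y)\to W(y):=\min\{\ip m{n'}+\ip p{y+\sigma Ln'}:\ n'\in N,\ y+\sigma Ln'\in C\}.
\]
For the upper bound, take an admissible $n'$, a number $\theta\in(0,1)$ and a feedback $S$ from Lemma \ref{lem:feedback}, and use $z=Sx+\theta n'/T$. The state stays within $O(T)$ of the segment from $y$ to $y+\theta\sigma Ln'$, which lies in $\Int C$. Let $T\to0$ and then $\theta\to1$. For the lower bound, note that $\int\|z\|\,dt$ is bounded along trajectories of bounded cost. The states are then bounded, so $E\int z\,dt\to0$, and each limit point of $\int z\,dt$ is an admissible $n'$. It follows that $W$ is linear on $\Int C$. Since $W$ depends on $m$ only through its restriction to $N$, this is true for all $m\in\Omega$.

If $\sigma v\in C$, the claim is trivial. Otherwise, fix $\hat m\in\Int K^*$ and choose $p\in C^*$ with $\kappa:=\ip{\hat m}{n}+\sigma\ip pv<0$. Let $m_0$ be nonnegative on $N$ and vanish there exactly on $\R_+n$, and take $m=\hat m+km_0$. The minimizers $n'$ satisfy $\ip m{n'}\le\ip py$. As $k\to\infty$ they thus remain bounded and accumulate only on $\R_+n$. Hence
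\[
W(y)\to\ip py+\kappa s(y),\qquad s(y)=\max\{s: y+s\sigma v\in C\}.
\]
So $s(y)=\ip\mu y$ on $\Int C$ for some nonzero $\mu\in C^*$. From $s(y+t\sigma v)=s(y)-t$ we get $\sigma\ip\mu v=-1$. The map $y\mapsto y+\ip\mu y\sigma v$ is therefore a projection onto $\mu^\perp$ which preserves $C$, and $\mu$ is a facet normal. If $\nu\in C^*$ and $\sigma\ip\nu v=-a<0$, then composing $\nu$ with this projection gives $\nu-a\mu\in C^*$. If $\nu$ is extreme, it is thus a multiple of $\mu$. This proves the claim.

\textit{Step 3: An extreme vector of $C^*$ that does not split off vanishes on $L(N)$.} Choose finitely many exposed vectors of $N$ that span $\operatorname{span}N$, and let $v_i$ be their images under $L$. By Step 2, each $v_i$ pairs nontrivially with at most two extreme rays of $C^*$, and with opposite signs if there are two. Form a finite graph whose vertices are the rays that occur in this way, with an edge for each $v_i$ that pairs nontrivially with two of them.

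Suppose that a vertex $\nu_1$ does not split off, and let $\nu_1,\dots,\nu_k$ generate the rays in its connected component. Scale them by positive numbers so that $\nu=\sum\nu_j$ vanishes on the $k-1$ vectors $v_i$ of a spanning tree. Let $U\subseteq X$ be the subspace on which all the other extreme rays of $C^*$ vanish. The tree vectors lie in $U$. Their images under $w\mapsto(\ip{\nu_j}{w})_j\in\R^k$ span the hyperplane of vectors with sum zero. If $\nu$ did not vanish on $U$, this map would take $U$ onto $\R^k$, and $\nu_1$ would split off. So $\nu$ vanishes on $U$, and consequently no $\nu_j$ splits off. Each $v_i$ either lies in $U$ or is annihilated by all $\nu_j$. Hence $\nu$ vanishes on $L(N)$.

Fix $m\in\Omega$. The map $H(p)=h(m+L^*p)$ is defined on an open convex set which contains $0$ and is invariant under translations along $\R\nu$. By \eqref{eq:g} and \eqref{eq:inv}, its mollifications satisfy $DH_\varepsilon(p)\in\g(C^*)$. Each $\nu_j$ is a facet normal, so $DH_\varepsilon(p)\nu_j\in\R\nu_j$ by Lemma \ref{lem:g}(c). The operator $D^2H_\varepsilon(p)(\nu_j,\cdot)\in\g(C^*)$ then has range in $\R\nu_j$, and it vanishes by Lemma \ref{lem:g}(b). Thus $DH_\varepsilon(p)\nu_j$ is a constant multiple of $\nu_j$. In the limit, $H(s\nu)=H(0)+s\sum a_j\nu_j$ for some numbers $a_j$ and all $s\in\R$. For $z\in K$ we have
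\[
\ip mz+s\ip\nu{Lz}\ge\ip{H(s\nu)}{Ez}\quad\text{for all }s\in\R,
\]
which forces $\ip\nu{Lz}=\sum a_j\ip{\nu_j}{Ez}$. Along every trajectory, therefore,
\[
\Big|\frac d{dt}\ip\nu x\Big|\le\max_j|a_j|\,\ip\nu x .
\]
By Gr\"onwall's inequality no interior state can be steered to $0$, contrary to controllability.

\textit{Step 4: The Gramian.} Write $C^*=\Lambda_0\oplus\Lambda$, where $\Lambda_0$ is the orthant generated by the extreme vectors that split off and $\Lambda$ is generated by the others. Dually, $C=C_0\oplus\Lambda^*$, where $C_0$ is an orthant and $C_0^\perp=V:=\operatorname{span}\Lambda$. The cone $\Lambda$ has no half-line summand. Orthants are symmetric, so we may assume $V\neq\{0\}$.

Fix $m\in\Int K^*$. By Step 3, $H(p)=h(m+L^*p)-h(m)$ is defined for all $p\in V$. Applying \eqref{eq:inv} along a basis of $V$ chosen in $\Lambda$ shows that $H(p)$ vanishes on $C_0$, that is, $H(p)\in V$. By concavity and \eqref{eq:inv}, Theorem \ref{thm:jordan} applies. It gives $H(p)=Fp-B(p,p)$ with $F\in\g(\Lambda)$ and $B\in\mathcal M_+$. Define a symmetric bilinear product $\circ$ on $V$ by \eqref{eq:gram}. It belongs to $\mathcal M_+$, so it is a Jordan product by Lemma \ref{lem:alg}(c).

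Suppose that $p\circ p=0$, and put $p_t=e^{-tF}p$. Since $\Lambda$ is pointed, $B(p_t,p_t)=0$ on $[0,1]$, and hence for all $t$ by analyticity. For $z\in K$ and $s\in\R$ we then have
\[
\ip mz+s\ip{p_t}{Lz}\ge\ip{h(m)+sFp_t}{Ez},
\]
so $\ip{p_t}{Lz}=\ip{Fp_t}{Ez}$. It follows that $\ip{p_t}{x(t)}$ is constant along every trajectory. Every state can be steered to $0$, and therefore $p=0$.

As all squares lie in the pointed cone $\Lambda$, the product $\circ$ is Euclidean. Each extreme $\nu\in\Lambda$ satisfies $\nu\circ\nu=\rho\nu$ with $\rho>0$, so it is a square. The squares form a convex cone, which must then be $\Lambda$. Hence $\Lambda$ is symmetric, and so are $C^*$ and $C$. This proves the implication for Theorem \ref{thm:cones}.

\textit{Step 5: The Riccati form.} Assume that $C$ has no half-line summand, so that $V=X^*$. Keep the product just constructed, and identify $X$ with $X^*$ and $C$ with $C^*$. For any $m\in\Int K^*$, Step 4 gives $h(m+L^*p)=h(m)+Fp-B(p,p)$ with $F\in\g(C)$ and $B\in\mathcal M_+$. Put $b=B(e,e)\in C$. By Lemma \ref{lem:alg}(b), $B(p,p^2)=p\circ B(p,p)$. Substitute $p=e+tw$. The coefficients of $t$ give $B(e,w)=w\circ b$, and those of $t^2$ give
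\[
B(w,w)=2w\circ B(e,w)-B(e,w^2)=P(w)b .
\]
This is \eqref{eq:riccati} with $q=h(m)$.

\underline{$(iii)\Rightarrow(i)$ in Theorem \ref{thm:systems}:} Let $z\in K$, $y=Ez$ and $\nu\in C\cap y^\perp$. Take $p=s\nu$ in \eqref{eq:riccati}. By \eqref{eq:g} and \eqref{eq:orth}, $\ip mz+s\ip\nu{Lz}\ge\ip qy$ for all $s$, so $\ip\nu{Lz}=0$. By \eqref{eq:g} again, $LS\in\g(C)$ for every feedback $S$. Taking $p=0$ in \eqref{eq:riccati} shows that Lemma \ref{lem:feedback} applies.

Let $z$, $\tau$ and $y_1,\dots,y_k$ be as in Definition \ref{def:dec}. Write $e=c_1+\dots+c_r$ with $c_j$ extreme and $r=\operatorname{rank}X$. For a fixed feedback $S_0$, the trajectory $\hat z(t)=S_0\exp((t-\tau)LS_0)e$ has its state in $\Int C$. So does $z^\varepsilon=z+\varepsilon\hat z$ for $0<\varepsilon\le1$. Let $S(t)$ be the feedback of least Euclidean norm with $S(t)Ez^\varepsilon(t)=z^\varepsilon(t)$. It is measurable, being the least norm selection from a set-valued map with closed graph and compact convex values. By Lemma \ref{lem:feedback} it is defined almost everywhere and integrable.

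The solution of $\dot\Phi=LS(t)\Phi$, $\Phi(\tau)=I$, consists of automorphisms of $C$, because $LS(t)\in\g(C)$. Automorphisms preserve purity, so
\[
z_i^\varepsilon=S\Phi y_i\quad(i\le k),\qquad z^\varepsilon_{k+j}=\varepsilon S\Phi c_j\quad(j\le r)
\]
are pure trajectories. The state of $z^\varepsilon$ solves $\dot x=LS(t)x$, and hence their sum is $z^\varepsilon$.

Since $K$ is closed and pointed, $\|z_i^\varepsilon(t)\|\le c\|z(t)+\hat z(t)\|$ with $c$ independent of $\varepsilon$. By the Dunford-Pettis theorem, along a sequence $\varepsilon\to0$ each $z_i^\varepsilon$ converges weakly in $L_1$ to a $K$-valued function $z_i$. The states converge pointwise and boundedly, so $z_i$ is a trajectory. It is pure because the set of pure states is closed. Finally, $\sum z_i=z$ and $x_i(\tau)=y_i$ for $i\le k$.

\underline{$(iii)\Rightarrow(i)$ in Theorem \ref{thm:cones}:} Use Proposition \ref{prop:model} with $b=e$. Its proof, given next, relies only on the implication just established.
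\end{proof}

\begin{proof} \textbf{Proposition \ref{prop:model}}

Write $\ip{P(p)b}{x}=\ip{G(x)p}{p}$, where $G(x)$ is self-adjoint, linear in $x$, and positive semidefinite for $x\in C$. The cone $K$ is closed, convex and pointed, and $E(K)=C$. Any $m\in\Int K^*$ has the form $\ip qx+2\ip cw+\rho r$ with $\rho>0$. Put $u=(p+c)/\rho$. The definition of $K$ gives $r+2\ip uw\ge-\ip{G(x)u}{u}$, with equality for $w=-G(x)u$ and $r=\ip{G(x)u}{u}$. The minimum in \eqref{eq:riccati} is therefore
\[
\ip{q+Fp-\rho^{-1}P(p+c)b}{x}.
\]
For orthogonal $\nu,y\in C$ we have $\ip{G(y)\nu}{\nu}=0$ by \eqref{eq:orth}, and so $G(y)\nu=0$. By \eqref{eq:g}, the part of $P(p+c)b$ that is linear in $p$ belongs to $\g(C)$. This proves (iii).

Let $b=e$. For $a\in C$ and $s\in\R$, the point $\zeta(s,a)=(s^2a,sa,\ip ea)$ lies in $K$, since $\ip{(e+sp)^2}{a}\ge0$. Then
\[
z(t)=\zeta\big(t-1,\,e^{tF^*}x_0\big)+\zeta\big(t,\,e^{(t-1)F^*}x_1\big),\qquad 0\le t\le1,
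\]
is a continuous trajectory from $x_0$ to $x_1$.
\end{proof}

\begin{proof} \textbf{Corollary \ref{cor:kyp}}

\underline{$(i)\Rightarrow(ii)$:} Integrate $\ip mz\ge\frac d{dt}\ip px$.

\underline{$(ii)\Rightarrow(i)$:} As $C$ is pointed, the pure components of a loop at $0$ are loops at $0$. The inequality in (ii) thus holds for all such loops. If $z_0\in K$ and $Lz_0=0$, steer from $0$ to $Ez_0$, hold $z=z_0$ for a long time, and return. This shows $\ip m{z_0}\ge0$. Controllability also gives $L(K)=X$, since $x(t_1)-x(t_0)=L\int z\,dt$. By \cite[Theorem 1]{vmr}, when $L(K)=X$, nonnegativity of $m$ on $K\cap\ker L$ is equivalent to (i).
\end{proof}

\begin{proof} \textbf{Corollary \ref{cor:albert}}

\underline{$(i)\Rightarrow(ii)$:} Let $\iota$ be an embedding of Jordan algebras into $\mathcal S^d$. Then $\iota(P(p)b)=\iota(p)\iota(b)\iota(p)$, and $\iota(b)\succeq0$ because $b$ is a square. The operators $F'$ that satisfy $\iota(F'p)=A^T\iota(p)+\iota(p)A$ for some $A$ form a Lie algebra. It contains all multiplications, and hence $F$.

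\underline{$(ii)\Rightarrow(i)$:} Comparing terms of equal degree gives $\iota(Fp)=A^T\iota(p)+\iota(p)A$ and $\iota(P(p)b)=\iota(p)R\,\iota(p)$. The product \eqref{eq:gram} built from this $m$ therefore satisfies
\[
\iota(p\circ p)=\iota(p)\bar R\,\iota(p),\qquad\bar R=\int_0^1e^{-tA}Re^{-tA^T}dt .
\]
So it embeds in the associative algebra of $d\times d$ matrices with product $(U,U')\mapsto U\bar RU'$, and it has no Albert summand. By Step 4 above it is Euclidean with cone of squares $C$, and thus isomorphic to the given product on $X$.
\end{proof}

\begin{proof} \textbf{Proposition \ref{prop:example}}

The three-dimensional symmetric cones are the orthant and the Lorentz cone. The cone $C$ is neither, as it has both a two-dimensional face and infinitely many extreme rays.

Write $\xi=\rho\omega$ with $\rho=|\xi|$ and $\omega=(\cos\theta,\sin\theta)$, $0\le\theta\le\pi/2$. Put $\gamma(\theta)=2\cos\theta+2\sin\theta-1\ge1$. For $x=(\xi,s)\in C$ and $p=(\bar p,p_0)\in\R^2\times\R$, define the positive semidefinite matrix $G(x)$ by
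\[
p^TG(x)p=\rho\gamma\,|\bar p+p_0\omega|^2+19(s-\rho)p_0^2 .
\]
For fixed $p$ this is continuous on $C$ and has the form $19sp_0^2+\rho f(\theta)$. Such a function is concave if $f+f''\le0$. Here
\[
f+f''=-|\bar p|^2-20p_0^2+2p_0\,\bar p^T(\gamma''\omega+2\gamma'\omega')\le0,
\]
because $|\gamma''\omega+2\gamma'\omega'|^2=20-12\sin2\theta\le20$. Consequently
\[
K=\{(x,w,r):\ x\in C,\ \ r+2p^Tw+p^TG(x)p\ge0\text{ for all }p\}
\]
is a closed convex pointed cone. For $x\in C$, it contains $(x,w,r)$ exactly when $w=G(x)u$ and $r\ge u^TG(x)u$ for some $u$. Let $E(x,w,r)=x$ and $L(x,w,r)=2w$.

Split each state into the pure states $x^1=(\xi,\rho)$ and $x^2=(0,s-\rho)$. Then $G(x)=G(x^1)+G(x^2)$. For nonzero $x^1$ and $x^2$, the ranges of the two terms are $\{(\eta,\omega^T\eta):\eta\in\R^2\}$ and $\{0\}\times\R$. In particular $x$ lies in the range of $G(x)$, so $(x,x,r_x)\in K$ for some $r_x$. Replacing $p$ by $tp$ shows that $(t^2x,tx,r_x)\in K$ for all $t\in\R$. This is a trajectory. The sum of two time shifts of such trajectories joins any two states, so the system is controllable.

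Given any trajectory $z=(x,w,r)$, put $u=G(x)^\dagger w$ and
\[
z_i=\big(x^i,\ G(x^i)u,\ u^TG(x^i)u\big)\quad(i=1,2),\qquad z_3=\big(0,\ 0,\ r-u^TG(x)u\big).
\]
These functions are $K$-valued and sum to $z$, so they are integrable. Where $\xi\ne0$, the description of the ranges gives $2G(x^1)u=(\dot\xi,\omega^T\dot\xi)=\dot x^1$ almost everywhere. Where $\xi=0$, both sides vanish almost everywhere. Hence $z_1$ and $z_3$ are pure trajectories, and so is $z_2=z-z_1-z_3$.

Finally, if $x^i\neq0$, the points of $K$ with state $\lambda x^i$, $\lambda\ge0$, form a face. This face is the Lorentz cone given by $\lambda,r\ge0$ and $\lambda r\ge w^TG(x^i)^\dagger w$, with $w$ in the range of $G(x^i)$. The point $z_i$ lies on its relative boundary, and thus on an extreme ray of $K$. The point $z_3$ lies on the extreme ray $K\cap\ker E$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The duality part of the KYP Lemma is available on any cone, but the rank one decomposition is rigid. For controllable systems with a proper state cone, a decomposition with prescribed components exists only on symmetric cones, and the same is true of optimal costs that are linear in both directions of time. Conversely, every symmetric cone carries such a system. In the absence of half-line summands the Bellman equation must be a Jordan algebraic Riccati equation, and the Albert algebra is the only obstruction to embedding it in a matrix Riccati equation.

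The proofs use both directions of time, and we have not classified the systems for which only the cost-to-go is linear. Nor have we decided whether Theorem \ref{thm:cones} survives when the components in Definition \ref{def:dec} can be prescribed at the initial time only. Proposition \ref{prop:example} shows that it fails when they cannot be prescribed at all.

\end{document}
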